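# A short convergence proof for the feasible smoothing accelerated projected gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nishioka and Kanno obtained an $O(k^{-1}\log k)$ rate for a smoothing accelerated projected gradient method that never leaves the feasible set. We give a shorter proof. After a change of variable, one iteration of their method is an ordinary projected gradient step with unit stepsize. The rate then follows by summing the textbook inequality for such a step. The algorithm and the assumptions are unchanged, and the resulting bound is sharper.

## 1. Introduction

Acceleration combined with smoothing [7] outperforms the subgradient method on many structured nonsmooth convex problems. When the smoothing parameter decreases during the run, rates of $O(k^{-1}\log k)$ or better are known [3, 11, 12]. These methods may evaluate gradients outside the feasible set. Nishioka and Kanno [8] avoid this by using the update scheme of [5, Algorithm 20], which goes back to [1]. They call the resulting method S-APG.

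The proof in [8] was presented as simpler than those in [3, 11, 12], and we know of no later simplification. It expands the difference of a Lyapunov function in terms of three coupled sequences. A second computation then accounts for the change of the smoothing parameter.

In this note, we replace both computations by one application of the basic inequality for the *unaccelerated* projected gradient method. Two observations make this possible. First, once shifted and normalized, the smooth approximations form a nonincreasing sequence of functions. Second, an iteration of S-APG is exactly one projected gradient step on a contracted copy of one of these functions.

The ingredients have precedents. The contracted function, its smoothness constant, and the convexity estimate for it are taken from Doikov and Nesterov [6], who minimize it together with a proximal term by an inner method. Chambolle and Dossal [4] analyze FISTA in a related way, by testing a one-step inequality at a convex combination. The shift appears in Wu and Bian [12], and in a slightly different form in [8, 10]. Our contribution is to combine these devices into a reduction of S-APG to projected gradient steps.

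Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm, and $\Pi_S$ is the projection onto $S$. A function is called $M$-smooth if its gradient is $M$-Lipschitz on $S$. Inequalities between functions hold pointwise on $S$.

## 2. Problem setting

The task is to minimize $f$ over $S$ under the hypotheses of [8].

**Assumption 1.** The set $S\subseteq\mathbb{R}^m$ is nonempty, closed, and convex. The function $f=f_0:S\to\mathbb{R}$ is convex and has a minimizer $x^*$. There are constants $L,\beta>0$ and $L'\ge0$, and convex $(L'+L/\mu)$-smooth functions $f_\mu$ on $S$ for $\mu>0$, such that

$$
0\le f_{\nu}-f_{\mu}\le\beta(\mu-\nu)\qquad(\mu\ge\nu\ge0). \tag{1}
$$

**Algorithm 1** (S-APG [8]). Choose $x^0=z^0\in S$ and $\mu_0>0$, and let $a_0=0$. For $k=0,1,\dots$, compute

$$
\begin{aligned}
\mu_k&=\frac{\mu_0}{k+1},\qquad L_k=L'+\frac{L}{\mu_k},\qquad a_{k+1}=\frac{1+\sqrt{4a_k^2+1}}{2},\\
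y^k&=\Big(1-\frac1{a_{k+1}}\Big)x^k+\frac1{a_{k+1}}z^k,\\
z^{k+1}&=\Pi_S\Big(z^k-\frac{a_{k+1}}{L_k}\nabla f_{\mu_k}(y^k)\Big),\\
x^{k+1}&=\Big(1-\frac1{a_{k+1}}\Big)x^k+\frac1{a_{k+1}}z^{k+1}.
\end{aligned}
$$

Write $R=\|x^0-x^*\|$ and $C=\beta\mu_0^2/L$. The estimate of [8, Theorem 1] is

$$
\begin{aligned}
f(x^k)-f(x^*)&\le\frac{2LR^2+6\beta\mu_0^2\log k}{\mu_0k}+\frac{2(L'+L/\mu_0)(R^2+3C\log k)}{k^2}\\
&=\frac{2L_k}{k^2}\,\big(R^2+3C\log k\big).
\end{aligned} \tag{2}
$$

## 3. Motivating example

In [8], estimate (2) is stated for all $k\ge0$, with an equality sign misprinted for the inequality. Its correct range is $k\ge2$: it is undefined at $k=0$, and the following example shows that it can fail at $k=1$.

Let $S=[0,1]$ and $f_\mu(x)=(1-2\mu)x$, so that $f(x)=x$. Assumption 1 holds with $L=1$, $L'=0$, and $\beta=2$. From $x^0=x^*=0$ and $\mu_0=1$, the algorithm gives $x^1=1$. At $k=1$, the left-hand side of (2) is therefore $1$ and the right-hand side is $0$.

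The discrepancy arises because [8] bounds $\sum_{l=1}^k1/l$ by $\log k$ instead of $1+\log k$. Theorem 1 below gives a bound valid for all $k\ge1$, and it recovers (2) with its original constants for all $k\ge2$.

## 4. Proposed proof

Since $a_1=1$ and $2a_k\le\sqrt{4a_k^2+1}\le2a_k+1$, the recursion for the coefficients gives

$$
a_{k+1}^2-a_{k+1}=a_k^2\quad(k\ge0),\qquad \frac{k+1}{2}\le a_k\le k\quad(k\ge1). \tag{3}
$$

In particular $a_{k+1}\ge1$, so all iterates lie in $S$.

Our only tool is the standard inequality for a projected gradient step (see, e.g., [2, Theorem 10.16]). We include its proof.

**Lemma 1.** *Let $\phi$ be convex and $1$-smooth on $S$. For $z,u\in S$ and $z^+=\Pi_S(z-\nabla\phi(z))$,*

$$
\phi(z^+)+\tfrac12\|z^+-u\|^2\le\phi(u)+\tfrac12\|z-u\|^2 .
$$

*Proof.* We have

$$
\begin{aligned}
\phi(z^+)-\phi(u)&\le\langle\nabla\phi(z),z^+-u\rangle+\tfrac12\|z^+-z\|^2\\
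&\le\langle z-z^+,z^+-u\rangle+\tfrac12\|z^+-z\|^2=\tfrac12\|z-u\|^2-\tfrac12\|z^+-u\|^2,
\end{aligned}
$$

where the first inequality uses smoothness and convexity at $z$, and the second is the optimality condition of the projection. ∎

**Theorem 1.** *Under Assumption 1, the iterates of Algorithm 1 satisfy*

$$
f(x^k)-f(x^*)\le\frac{2L_k}{(k+1)^2}\,\big(R^2+2C(1+\log k)\big)\qquad(k\ge1). \tag{4}
$$

*In particular, (2) holds for all $k\ge2$, and the rate is $O(k^{-1}\log k)$.*

*Proof.* Consider the convex $1$-smooth functions

$$
h_k=\frac{f_{\mu_k}+\beta\mu_k-f(x^*)}{L_k}.
$$

By (1), the numerator is nonincreasing in $k$, is at least $f-f(x^*)\ge0$, and is at most $\beta\mu_k$ at $x^*$. The denominator increases with $k$ and is at least $L/\mu_k$. Hence

$$
h_{k+1}\le h_k,\qquad f-f(x^*)\le L_kh_k,\qquad h_k(x^*)\le\frac{C}{(k+1)^2}. \tag{5}
$$

Now contract the argument of $h_k$ toward $x^k$:

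$$
\phi_k(z)=a_{k+1}^2\,h_k\Big(\Big(1-\frac1{a_{k+1}}\Big)x^k+\frac1{a_{k+1}}z\Big)\qquad(z\in S).
$$

By the chain rule, $\phi_k$ is again convex and $1$-smooth, and $\nabla\phi_k(z^k)=(a_{k+1}/L_k)\nabla f_{\mu_k}(y^k)$. Thus Algorithm 1 gives

$$
z^{k+1}=\Pi_S\big(z^k-\nabla\phi_k(z^k)\big),\qquad \phi_k(z^{k+1})=a_{k+1}^2h_k(x^{k+1}).
$$

With $r_k=\frac12\|z^k-x^*\|^2$, it follows that

$$
\begin{aligned}
a_{k+1}^2h_{k+1}(x^{k+1})+r_{k+1}&\le\phi_k(z^{k+1})+r_{k+1}\\
&\le\phi_k(x^*)+r_k\\
&\le a_k^2h_k(x^k)+r_k+a_{k+1}h_k(x^*),
\end{aligned} \tag{6}
$$

where we used, in turn, (5), Lemma 1, and the convexity of $h_k$ together with (3). The last term is at most $C/(k+1)$ by (3) and (5). Since $a_0=0$, summation yields

$$
a_k^2h_k(x^k)\le\tfrac12R^2+C\sum_{l=1}^k\frac1l\le\tfrac12R^2+C(1+\log k).
$$

This proves (4), because $f(x^k)-f(x^*)\le L_kh_k(x^k)$ and $a_k\ge(k+1)/2$.

To compare the constants, let $k\ge2$. The midpoint bound for the convex function $1/t$ on $[1,k]$ gives $\log k\ge2(k-1)/(k+1)$. Therefore

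$$
2(1+\log k)\le\Big(3+\frac{2}{k-1}\Big)\log k\le3\,\frac{(k+1)^2}{k^2}\log k,
$$

and (4) implies (2). ∎

*Remark 1.* The quantity summed in (6) is the Lyapunov function of [8] with $f(x^*)$ in place of $f_{\mu_k}(x^*)$. The simplification is that its difference is never expanded. Inner products occur only in Lemma 1, which involves neither acceleration nor smoothing. The point $y^k$ enters only through the chain rule, and the change of the smoothing parameter only through $h_{k+1}\le h_k$.

*Remark 2.* If $S$ has finite diameter $D$, as in the truss problem of [8], the same argument removes the logarithm. The numerators $g_k=L_kh_k$ are also nonincreasing, and $a_{k+1}g_k(x^*)\le\beta\mu_0$. Multiplying the last two inequalities of (6) by $L_k$ thus gives

$$
a_{k+1}^2g_{k+1}(x^{k+1})\le a_k^2g_k(x^k)+L_k(r_k-r_{k+1})+\beta\mu_0 .
$$

Since $0\le r_l\le D^2/2$ and $L_l$ is increasing, summation by parts shows $\sum_{l=0}^{k-1}L_l(r_l-r_{l+1})\le L_{k-1}D^2/2$. Consequently, for $k\ge1$,

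$$
f(x^k)-f(x^*)\le\frac{2L_{k-1}D^2+4\beta\mu_0k}{(k+1)^2}=O(k^{-1}).
$$

Ouyang and Gray [9] obtained a bound of this type for a related unconstrained method, in terms of the largest distance from its iterates to a solution.
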